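\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\agr}{agr}
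\DeclareMathOperator{\val}{val}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{constraint}[theorem]{Constraint}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hermite--Pad\'e Approximation with Errors:\\
List Decoding Algebraic Functions and Modules of Fixed Rank\\
in Zero or Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multipoint Hermite--Pad\'e approximation when an adversary corrupts some of the $L$ linear conditions on an unknown vector of $r$ polynomials. We fix $r$ and $\eps>0$, and assume that the field has characteristic zero or is finite of characteristic at least $\eps L$. We give a deterministic algorithm, of cost polynomial in $L$, which lists every solution that the correct conditions would determine with a margin of $\eps L$ in degree if their positions were known. Multiplicities and poles are allowed.

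Under the same hypotheses, algebraic functions whose equation has fixed degree $d_y$ in $y$ and degree at most $d_x$ in $x$ are list decodable from $2d_xd_y+\eps L$ correct coefficients, which is the B\'ezout bound up to $\eps L$. Moreover, for any data and any degree bounds, we find an approximant whose agreement is within $\eps L$ of the optimum. In characteristic zero, a quantitative form of our result bounds the number of non-degenerate solutions of the $S$-unit equation $u_1+\dots+u_\ell=0$ over $\F(x)$ by $\exp(C|S|^{1-c})$, where $c,C>0$ depend only on $\ell$.
\end{abstract}

\section{Introduction}

Many evaluation-interpolation algorithms end with the same step. The nodes of a network have computed expansions $\ba_j$ of a vector of functions at points $\alpha_1,\dots,\alpha_n$, and one looks for a vector $\bv\in\F[x]^r$ of small degree such that
\[
\ba_j\cdot\bv=0 \bmod (x-\alpha_j)^{\lambda_j}\qquad(1\le j\le n).
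\]
This is multipoint Hermite--Pad\'e approximation~\cite{VBB92,BL00}. If $\ba_j$ is an expansion of $(1,y)$, then $\bv$ expresses $y$ as a fraction. For $(1,y,\dots,y^{r-1})$ it is an algebraic equation of $y$, and for $(y,y',\dots,y^{(r-1)})$ it is a linear differential equation. With several congruences at each point, one reconstructs the solutions of polynomial linear systems. When the nodes are unreliable, an unknown part of the congruences is false.

\paragraph{Context of this paper}
Abbondati, Guerrini and Lebreton~\cite{AGL25} treat this situation for a vector of $\ell$ fractions with a common denominator. They allow multiplicities and poles, and count an expansion as correct up to its first wrong coefficient. Their decoder reaches a fraction $\ell/(\ell+1)$ of the designed distance for random evaluation errors. Fixed errors, including all errors on the orders of the poles, are paid for at the price of unique decoding.

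We keep their way of measuring errors and ask what is possible for the general approximation problem, with no randomness at all. A decoder that is told which conditions are correct only has to compute a reduced basis of a polynomial module. This \emph{erasure decoder} is the natural benchmark. How much is lost by not knowing the positions? Put $L=\sum_j\lambda_j$. We show that, for fixed $r$ and in zero or large characteristic, a margin of $\eps L$ in degree is all that a polynomial-time list decoder needs.

\paragraph{Previous results}
Unique decoding of fractions and of vectors of fractions is studied in~\cite{KPSW17,KPY20}, and random or partly random errors in~\cite{GLLZ23,AGL25,BCDZ25}. Fractions can be list decoded up to the Johnson bound~\cite{Wu08,BHNW13}. The reconstruction of algebraic functions from noisy values goes back to Ar, Lipton, Rubinfeld and Sudan~\cite{ALRS98}. Interpolating a curve through all the points and factoring it, with multiplicities as in~\cite{GS99}, finds the irreducible curves of bidegree $(d_x,d_y)$ through more than $\sqrt{2d_xd_yL}$ of $L$ given points.

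In 2026, Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ26} list decoded Reed--Solomon codes of large characteristic up to capacity. Following an idea of Naskr\k{e}cki, they interpolate a differential equation in \emph{hidden derivatives} of the message, and solve it by Kopparty's method~\cite{Kop15}. Jeronimo~\cite{Jer26} bounded the list independently of the field size, and Harsha, Kumar and Saptharishi~\cite{HKS26} simplified the interpolation space. Lei, Gu and Zhang~\cite{LGZ27} reached the Singleton bound with multiplicities, in the metric used here. These are the closest results to ours. Their unknown is a single polynomial whose values are observed.

For $r\ge3$ and one congruence per point, no quotient $v_i/v_{i'}$ is observed anywhere, so one cannot decode coordinate by coordinate. One interpolated equation is not enough either, as it leaves $r-2$ functions free. Several equations are easy to produce, but they may be dependent. The same obstacle leaves the methods of~\cite{PV04,CH13} heuristic.

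\paragraph{Contributions of this paper}
We overcome this obstacle by using a whole reduced basis of the module of interpolating equations. We prove that the sum of their orders of vanishing along a solution is larger than it could be if a coordinate of the solution were free to move (Lemma~\ref{lm:rigidity}). Elimination therefore gives a differential equation for each coordinate. The principle of comparing an index of vanishing with the slopes of a filtration comes from the proof of Schmidt's subspace theorem by Faltings and W\"ustholz~\cite{FW94}, although we use none of their results. Our local interpolation conditions are adapted from~\cite{BCPZZ26,HKS26}. Our last step combines the lifting of~\cite{Kop15} with zero patterns~\cite{RBG01}, which are also used in~\cite{LGZ27}.

We obtain the following results. In the first three, the rank and $\eps$ are fixed, and the field has characteristic zero or is finite of characteristic at least $\eps L$.
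\begin{itemize}
\item A polynomial-time decoder for arbitrary local linear conditions. It lists every subspace that the erasure decoder separates, with a gap of $\eps L$ in degree, for some choice of correct conditions: see Theorem~\ref{thm:main}.
\item For Hermite--Pad\'e approximation, a cover of all approximants whose agreement exceeds the number of unknown coefficients by $\eps L$ with polynomially many proper subspaces, and an algorithm that maximizes the agreement up to $\eps L$: see Theorem~\ref{thm:HP}.
\item List decoding of algebraic functions from $2d_xd_y+\eps L$ correct coefficients, and of linear systems with several right-hand sides: see Theorem~\ref{thm:alg} and Corollary~\ref{cor:linsys}.
\item In characteristic zero, a list size bound for smaller gaps (Theorem~\ref{thm:count}), and from it a subexponential bound for unit equations over $\F(x)$ with any fixed number of terms (Theorem~\ref{thm:units}). The bounds of~\cite{EG88,Mue00,EZ08}, which allow arbitrary coefficients, are exponential.
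\end{itemize}
The exponents in our running times grow quickly with $r$ and $1/\eps$, and we make no claim of practicality.

\subsection{Notations and preliminary definitions}

Let $\F$ be a field and $K=\F(x)$. Logarithms are natural. Costs count arithmetic operations and zero tests in $\F$. A polynomial vector is \emph{primitive} if its entries have no common factor.

A \emph{shift} $\bs\in\Z^r$ defines the degree $\deg_{\bs}\bv=\max_i(\deg v_i+s_i)$ on $\F[x]^r$. We use the following classical facts~\cite{For75,VBB92,BL00}. Every submodule $\cM$ has a \emph{reduced basis} $\bb_1,\dots,\bb_p$, that is, a basis for which
\[
\deg_{\bs}\Bigl(\sum_i f_i\bb_i\Bigr)=\max_i(\deg f_i+\delta_i),\qquad \delta_i=\deg_{\bs}\bb_i .
\]
We order it so that $\delta_1\le\dots\le\delta_p$. These \emph{minimal degrees} depend only on $\cM$ and $\bs$, and the basis identifies $\cM$ with $\F[x]^p$ equipped with the shift $(\delta_i)$. If $\cM$ has finite codimension $\tau$ over $\F$, then
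\begin{equation}\label{eq:sum}
\delta_1+\dots+\delta_r=\tau+s_1+\dots+s_r,
\end{equation}
and the degrees of a basis that is not reduced have a larger sum. There is then a reduced basis whose entries have degree at most $\tau$. It is computed in polynomial time from congruences defining $\cM$.

Given distinct points $\alpha_j\in\F$ and multiplicities $\lambda_j\ge1$, we write $\nu_{\alpha_j}(f)=\min(\val_{\alpha_j}f,\lambda_j)$ as in~\cite{AGL25}.

\begin{prob}[Hermite--Pad\'e approximation with errors]\label{prob:HP}
The input consists of vectors $\ba_j\in(\F[x]/(x-\alpha_j)^{\lambda_j})^r$ with $\ba_j(\alpha_j)\ne0$ for $1\le j\le n$, and of bounds $1\le d_1,\dots,d_r\le L$, where $L=\sum_j\lambda_j$. A \emph{candidate} is a nonzero $\bv\in\F[x]^r$ with $\deg v_i<d_i$ for all $i$. Find the candidates with large \emph{agreement}
\[
\agr(\bv)=\sum_{j=1}^n\nu_{\alpha_j}(\ba_j\cdot\bv).
\]
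\end{prob}

Our algorithms depend on a constant $0<\eps\le1$ and need the following hypothesis.

\begin{constraint}\label{cst:char}
The field $\F$ has characteristic zero, or is finite of characteristic at least $\eps L$.
\end{constraint}

Section~\ref{sec:systems} presents the general decoder and its analysis. Section~\ref{sec:HP} applies it to Problem~\ref{prob:HP}, to algebraic functions and to linear systems. Section~\ref{sec:units} treats unit equations.

\section{Systems of local conditions}\label{sec:systems}

\begin{defi}\label{def:system}
A \emph{system} of rank $r\ge2$ consists of a shift $\bs\in\Z^r$ and, for each of the distinct points $\alpha_1,\dots,\alpha_n\in\F$, a finite rooted tree of submodules of $\F[x]^r$. The root is $\F[x]^r$. If $\cN'$ is a child of $\cN$ in the tree of $\alpha_j$, then $\cN'\subseteq\cN$ and a power of $x-\alpha_j$ annihilates $\cN/\cN'$. The system has \emph{size at most} $L$ if it has at most $L$ edges and the dimensions $\dim_\F\cN/\cN'$ add up to at most $L$.

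A \emph{selection} is an intersection $\cM=\cN_1\cap\dots\cap\cN_n$ of one vertex from each tree. Its \emph{agreement} is its codimension in $\F[x]^r$.
\end{defi}

For algorithms, the vertices are given by bases with entries of degree at most $L$. In Problem~\ref{prob:HP} the trees are the paths
\begin{equation}\label{eq:path}
\cN_{j,\mu}=\{\bv:\ \ba_j\cdot\bv=0\bmod(x-\alpha_j)^\mu\},\qquad 0\le\mu\le\lambda_j ,
\end{equation}
and a selection is a guess of the first error index at every point. There may be $2^L$ selections.

\begin{defi}\label{def:isolated}
Let $\gamma>0$. A proper nonzero subspace $V$ of $K^r$ is \emph{$\gamma$-isolated by} a selection $\cM$ if, for some $d$, it is spanned by vectors of $\cM$ of shifted degree at most $d$, while all vectors of $\cM\setminus V$ have shifted degree at least $d+\gamma$. It is \emph{$\gamma$-isolated} if this holds for some selection.
\end{defi}

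In terms of a reduced basis of $\cM$, this says that $V$ is spanned by $\bb_1,\dots,\bb_p$ and $\delta_{p+1}-\delta_p\ge\gamma$.

\subsection{Decoding algorithm}\label{sec:algo}

We describe the decoder for isolated lines. Other dimensions will be reduced to this case. By contracting trivial edges and inserting composition series, which only adds selections, we may assume that $\dim\cN/\cN'=1$ for every edge. The agreement of a selection is then the sum of the depths of its vertices. We also assume $s_1\le\dots\le s_r$.

We look for the lines that are $\gamma$-isolated by a selection of agreement at most $t$, where $0<\gamma\le t\le L$. We choose integers
\begin{equation}\label{eq:params}
k\ge(16L/t)^{t/\gamma},\qquad m=\Bigl\lfloor k\log\frac{kt}{2L}\Bigr\rfloor .
\end{equation}
Note that $k\ge16$ and $m\ge1$.

\paragraph{Jets}
The \emph{jet} of $f\in K$ is $\widehat f=f(x+z)\bmod z^k=\sum_{l<k}f^{[l]}z^l$. The map $f\mapsto\widehat f$ is a ring homomorphism, which we apply entrywise to matrices.

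Take variables $Y_{i,l}$ for $1\le i\le r$ and $0\le l<k$, and give $Y_{i,l}$ the \emph{weight} $l+1$. Let $N(w)$ be the number of monomials of weight at most $w$. Fix an integer $W\ge0$ that maximizes $N(W)\exp(-W/k)$, and put $N=N(W)$. Then
\begin{equation}\label{eq:growth}
N(W+w)\le N\exp(w/k)\qquad\text{for all }w\in\Z .
\end{equation}
For a ring $A$, let $\cR(A)$ be the free $A$-module on the $N$ monomials of weight at most $W$. Let $\bY$ be the column vector with entries $\sum_lY_{i,l}z^l$. For an $r\times r$ matrix $G$ over $A[z]/z^k$, we denote by $Q\circ G$ the result of the substitution $\bY\leftarrow G\bY$ in $Q$. It replaces $Y_{i,l}$ by a linear form in the $Y_{i',l'}$ with $l'\le l$, so it preserves $\cR(A)$. We have $(Q\circ G)\circ G'=Q\circ(GG')$.

\paragraph{Key equations}
Let $\cU$ be the module of all $Q\in\cR(\F[x])$ such that
\begin{equation}\label{eq:key}
Q\circ\widehat{G}_{\cN}=0\bmod(x-\alpha_j)^{m\mu}
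\end{equation}
for every $j$, every $\mu$, and every vertex $\cN$ of depth $\mu$ in the tree of $\alpha_j$. Here the columns of $G_{\cN}$ are a basis of $\cN$, whose choice does not matter. We give the monomial $\prod Y_{i,l}^{c_{i,l}}$ the shift $-\sum c_{i,l}s_i$. Let $Q_1,\dots,Q_N$ be a reduced basis of $\cU$ for this shift, and $D_1,\dots,D_N$ its shifted degrees.

A nondecreasing vector $\bd\in\Z^r$ is \emph{admissible} if
\[
s_i\le\delta_i\le s_i+L\ \text{ for all }i,\qquad \delta_2-\delta_1\ge\gamma,\qquad \gamma\le\tau(\bd)\le t,
\]
where $\tau(\bd)=\sum_i(\delta_i-s_i)$. The \emph{index} $\omega_{\bd}(Q)$ of a polynomial $Q$ in the $Y_{i,l}$ is the least value of $\sum c_{i,l}\delta_i$ over its monomials. For admissible $\bd$ and $1\le i_0\le r$, we define
\[
Z_{\bd,i_0}=\Bigl\{G\in\mathrm{GL}_r(\overline K[z]/z^k):\ G_{i_0,1}=1,\quad \omega_{\bd}(Q_a\circ G)\ge m\tau(\bd)-D_a\ \text{ for }1\le a\le N\Bigr\}.
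\]
The index conditions say that certain coefficients vanish. They are thus polynomial equations over $K$ in the coefficients of $G$.

\medskip
\begin{algorithm}[H]
\caption{List decoder for isolated lines.}\label{algo}
\KwIn{A system of size at most $L$, and parameters $0<\gamma\le t\le L$}
\KwOut{A list containing the lines $\gamma$-isolated by selections of agreement at most $t$}
Put the first coordinate axis in the list, and compute $Q_1,\dots,Q_N$\;
\ForEach{admissible $\bd$ and index $i_0$}{
For each $i\ne i_0$, find by elimination a nonzero equation $P_{\bd,i_0,i}$ satisfied by the entry $G_{i,1}$ on $Z_{\bd,i_0}$ (Proposition~\ref{prop:ode})\;
\ForEach{family $\bw(\bt)$ built from these equations (Lemma~\ref{lm:family})}{
\ForEach{zero pattern of the test forms on $\bw(\bt)$ (Lemma~\ref{lm:pattern})}{
If the forms that vanish have a common kernel $\F\bv\neq0$, put $K\bv$ in the list\;}}}
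\end{algorithm}

\subsection{Our results}

Both theorems are proved at the end of Subsection~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and $0<\eps\le1$. Under Constraint~\ref{cst:char}, there is a deterministic algorithm which, given a system of rank $r$ and size at most $L$, outputs in $L^{O_{r,\eps}(1)}$ operations a list of proper nonzero subspaces of $K^r$ that includes every $\eps L$-isolated subspace.
\end{theorem}

\begin{theorem}\label{thm:count}
Let $\F$ have characteristic zero, let $0<\gamma\le t\le L$, and put $k=\lceil(16L/t)^{2^rt/\gamma}\rceil$. In a system of rank $r$ and size at most $L$, at most $(Lk)^{O_r(k^2)}$ subspaces are $\gamma$-isolated by selections of agreement at most $t$.
\end{theorem}

\begin{remark}
The gap $\eps L$ cannot be lowered to $L/(2\log_2L)$. Take $L=q$ prime, all the points of $\F_q$ with multiplicity one, and $\ba_j=(-y_j,1)$ with uniformly random $y_j$. Put $\tau=\lfloor q/2\rfloor$, $\gamma=\lceil q/(2\log_2q)\rceil$ and $d=\tau-\gamma$. The expected number of polynomials $f$ of degree at most $d$ with exactly $\tau$ agreements is $\binom q\tau q^{1-\gamma}(1-1/q)^{q-\tau}=2^{\Omega(q)}$. By~\eqref{eq:sum}, each of the lines $K(1,f)$ is $\gamma$-isolated for the shift $(d,0)$.
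\end{remark}

\subsection{Analysis of the decoder}\label{sec:analysis}

\subsubsection{The module of key equations}

Let $B_l$ be the sum of the exponents of $Y_{i,l}$ in the $N$ monomials. By symmetry it does not depend on $i$. Put $B=B_0+\dots+B_{k-1}$.

\begin{lemma}\label{lm:weights}
We have $W\le r^2k^4$, $B_0\ge\dots\ge B_{k-1}$ and $B\le Nk(1+\log k)$.
\end{lemma}
\begin{proof}
Taking $w=-W$ in~\eqref{eq:growth} gives $\exp(W/k)\le N\le(W+1)^{rk}\le\exp(rk\sqrt W)$, hence the first claim. Exactly $N(W-c(l+1))$ of the monomials are divisible by $Y_{i,l}^c$. So $B_l=\sum_{c\ge1}N(W-c(l+1))$, which is nonincreasing in $l$. By~\eqref{eq:growth}, it is at most $N/(\exp((l+1)/k)-1)\le Nk/(l+1)$.
\end{proof}

The next lemma rests on the backward Taylor identity of~\cite{BCPZZ26}.

\begin{lemma}\label{lm:local}
Let $T=x-\alpha$ with $\alpha\in\F$, and $H=\mathrm{diag}(T,1,\dots,1)$. The $Q\in\cR(\F[x])$ such that $T^m$ divides $Q\circ\widehat H$ form a subspace of codimension at most $2N\exp(m/k)$.
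\end{lemma}
\begin{proof}
The substitution sends $Y_{1,l}$ to $TY_{1,l}+Y_{1,l-1}$, with $Y_{1,-1}=0$. By telescoping, it sends $E=\sum_{l<k}(-T)^lY_{1,l}$ to $\pm T^kY_{1,k-1}$. Using $E$ as a variable in place of $Y_{1,0}$, write $Q$ as an $\F$-linear combination of terms $T^aE^bY^c$, where $Y^c$ is a monomial free of $Y_{1,0}$. It suffices that the terms with $a+kb<m$ be absent.

Give $T$ the weight $-1$. Then $E$ is homogeneous of weight $1$, so only terms of weight at most $W$ occur. For given $a$ and $b$, the monomial $Y^c$ thus has weight at most $W+a$. This leaves at most $N(W+a)-N(W+a-1)$ choices for it. The sum over $0\le a<m-kb$ is at most $N(W+m-kb)\le N\exp(m/k-b)$. Finally, $\sum_{b\ge0}\exp(-b)<2$.
\end{proof}

\begin{lemma}\label{lm:lower}
For every admissible $\bd$,
\[
\sum_{a=1}^N\bigl(m\tau(\bd)-D_a\bigr)>B\Bigl(\sum_i\delta_i-(\delta_2-\delta_1)\Bigr).
\]
\end{lemma}
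\begin{proof}
Impose the conditions~\eqref{eq:key} one vertex at a time, parents first. Let $\cN'$ be a child of a vertex $\cN$ of depth $\mu$ at the point $\alpha$. We can choose bases with $G_{\cN'}=G_{\cN}H$, where $H$ is as in Lemma~\ref{lm:local}. On the module obtained so far, $Q'=T^{-m\mu}(Q\circ\widehat G_{\cN})$ lies in $\cR(\F[x])$ and depends linearly on $Q$. The new condition is that $T^m$ divide $Q'\circ\widehat H$. Hence $\cU$ has codimension at most $2LN\exp(m/k)\le Nkt$. The shifts of the monomials add up to $-B\sum_is_i$, so~\eqref{eq:sum} gives
\[
\sum_aD_a\le Nkt-B\sum_is_i .
\]
Write $\tau=\tau(\bd)$ and $\sigma=k(1+\log k)$. Then $0\le\sigma-m\le k(1+\log(2L/t))+1$. Since $\tau\le t$ and $2+1/k<\log8$,
\[
kt+(\sigma-m)\tau\le kt\bigl(2+1/k+\log(2L/t)\bigr)<kt\log(16L/t)\le k\gamma\log k<\sigma\gamma .
\]
This reads $m\tau-kt>\sigma(\tau-\gamma)$. As $\tau\ge\gamma$ and $N\sigma\ge B$, we obtain
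\[
\sum_a(m\tau-D_a)>B(\tau-\gamma)+B\sum_is_i=B\Bigl(\sum_i\delta_i-\gamma\Bigr),
\]
and we conclude with $\gamma\le\delta_2-\delta_1$.
\end{proof}

From now on, a \emph{target} is a line, other than the first coordinate axis, which is $\gamma$-isolated by a selection of agreement at most $t$.

\begin{lemma}\label{lm:member}
Let $K\bv$ be a target, isolated by such a selection $\cM$, and suppose that $v_{i_0}\ne0$. Then the vector $\bd$ of minimal degrees of $\cM$ is admissible, and $Z_{\bd,i_0}$ contains a matrix whose first column is the jet of $\bv/v_{i_0}$.
\end{lemma}
\begin{proof}
Write $\cM=\bigcap_j\cN_j$ with $\cN_j$ of depth $\mu_j$. Let $\Pi=\prod_j(x-\alpha_j)^{\mu_j}$ and $\tau=\deg\Pi\le t$. By~\eqref{eq:sum}, $\tau=\tau(\bd)$. The inclusions $\Pi\F[x]^r\subseteq\cM\subseteq\F[x]^r$ give $s_i\le\delta_i\le s_i+\tau$. If $\tau<\gamma$, then $\delta_1\le\delta_2-\gamma<s_2$, which puts $\bb_1$ on the first axis. So $\bd$ is admissible.

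Let $G$ have the reduced basis of $\cM$ as columns. For each $j$ we have $G=G_{\cN_j}U_j$ with $U_j$ a polynomial matrix. By~\eqref{eq:key}, all coefficients of $Q_a\circ\widehat G$ are divisible by $\Pi^m$. On the other hand, $\deg G_{i,i'}^{[l]}\le\delta_{i'}-s_i$. By the definition of $D_a$, the coefficient of $\prod Y_{i,l}^{c_{i,l}}$ in $Q_a\circ\widehat G$ therefore has degree at most $D_a+\sum c_{i,l}\delta_i$. It vanishes when this number is less than $m\tau$. Thus $\omega_{\bd}(Q_a\circ\widehat G)\ge m\tau-D_a$.

Finally, divide the first column of $\widehat G$ by its $i_0$-th entry, a unit of $K[z]/z^k$. This replaces each $Y_{1,l}$ by a linear form in $Y_{1,0},\dots,Y_{1,l}$, and does not decrease the index.
\end{proof}

\subsubsection{One differential equation for each coordinate}

The following lemma is the core of the proof. It reverses the inequality of Lemma~\ref{lm:lower} as soon as one entry of the first column can be varied freely. The other entries of the matrix may vary with it in any manner.

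\begin{lemma}\label{lm:rigidity}
Let $\KK\subseteq\LL$ be fields of characteristic zero or greater than $W$, and let $\partial_0,\dots,\partial_{k-1}$ be $\KK$-derivations of $\LL$, acting coefficientwise on $\LL[z]/z^k$. Let $G\in\mathrm{GL}_r(\LL[z]/z^k)$. Suppose that its first column $\bg$ has an entry equal to $1$, and an entry $y$ with $\partial_ly=z^l$ for all $l$. Then, for every basis $Q_1,\dots,Q_N$ of $\cR(\KK)$ and all integers $\delta_1\le\dots\le\delta_r$,
\[
\sum_{a=1}^N\omega_{\bd}(Q_a\circ G)\le B\chi,\qquad\text{where }\chi=\sum_i\delta_i-(\delta_2-\delta_1).
\]
\end{lemma}
\begin{proof}
The index extends to a valuation $\omega$ of the field $\LL(Y_{i,l})$, trivial on $\LL$. Let $\cO$ be its valuation ring. Consider the derivations $\partial_l$, extended by zero on the variables, and the derivations $\eta_{i,l}=Y_{i,0}\,\partial/\partial Y_{i,l}$. Each of them satisfies
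\begin{equation}\label{eq:deriv}
\omega(\nabla f)\ge\omega(f)
\end{equation}
for polynomials $f$, hence for all $f$ by the quotient rule. So does every $\cO$-linear combination $\nabla$ of them.

Let $X_1,\dots,X_{rk}$ be the coefficients of the entries of $G\bY$, listed by increasing power of $z$, so that $Q\circ G=Q(X)$. Let $J$ be the matrix with entries $\nabla X_h$, with one row for each $h$ and one column for each of the derivations $\partial_l$, $\eta_{i,l}$. For $1\le e\le k$, let $J_e$ consist of its first $re$ rows.

\emph{Step 1: $J_e$ has a maximal minor of valuation at most $e\chi$.}
The column of $\nabla$ in $J_e$ is $\nabla(G\bY)\bmod z^e$. Multiply all columns by $G^{-1}$, which multiplies the maximal minors by a nonzero element of $\LL$. For $l<e$, the column of $\eta_{i,l}$ now has the single nonzero entry $Y_{i,0}$, in position $(i,l)$. The column of $\partial_l$ is $G^{-1}(\partial_lG)\bY$. Its entries are linear forms, and their coefficients of $Y_{1,0}$ form the vector $\xi_l=G^{-1}\partial_l\bg$.

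Suppose that $\sum_{l<e}c_l\xi_l=(f,0,\dots,0)^{\mathsf T}\bmod z^e$, with $c_l\in\LL$ and $f\in\LL[z]$. Then $\sum_{l<e}c_l\partial_l\bg=f\bg\bmod z^e$. The entry $1$ of $\bg$ gives $f=0\bmod z^e$, and then the entry $y$ gives $c_l=0$ for all $l$. So there is a set $I$ of $e$ positions $(i,l)$, all with $i\ge2$ and $l<e$, on which $\xi_0,\dots,\xi_{e-1}$ are independent.

Take the columns $\partial_0,\dots,\partial_{e-1}$, and the columns $\eta_{i,l}$ with $l<e$ and $(i,l)\notin I$. Their minor is the product of the corresponding $Y_{i,0}$ and of a polynomial in which $Y_{1,0}^e$ has a nonzero coefficient. Its valuation is at most $e\sum_i\delta_i-\sum_{(i,l)\in I}\delta_i+e\delta_1\le e\chi$.

\emph{Step 2: triangular derivations.}
By Step~1, $J$ has rank $rk$. Choosing in each row a pivot of least valuation among the remaining columns, we bring $J$ to lower triangular form, followed by zero columns, through column operations invertible over $\cO$. They preserve the least valuation of a maximal minor of each $J_e$. We obtain $\KK$-derivations $\nabla_1,\dots,\nabla_{rk}$ which satisfy~\eqref{eq:deriv} and $\nabla_hX_{h'}=0$ for $h'<h$. The numbers $\rho_h=\omega(\nabla_hX_h)$ are finite, and
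\begin{equation}\label{eq:partial}
\rho_1+\dots+\rho_{re}\le e\chi\qquad(1\le e\le k).
\end{equation}

\emph{Step 3: leading monomials.}
Let $F$ be a polynomial over $\KK$ in the first $h$ variables, and $F_h$ its derivative in the $h$-th one. Then $\nabla_h(F(X))=(\nabla_hX_h)F_h(X)$, so $\omega(F(X))\le\rho_h+\omega(F_h(X))$. Order the monomials lexicographically, the last variable being the most significant. Let $Q\in\cR(\KK)$ be nonzero, with leading exponent $(c_1,\dots,c_{rk})$. Differentiate it $c_{rk}$ times in the last variable, which makes this variable disappear. Then differentiate $c_{rk-1}$ times in the previous one, and so on. As $c_h\le W$, we end with a nonzero element of $\KK$. Therefore
\[
\omega(Q(X))\le\sum_hc_h\rho_h .
\]

\emph{Step 4: summation.}
Order the $Q_a$ so that $\omega(Q_a(X))$ is nonincreasing. By subtracting from each of them a $\KK$-linear combination of the previous ones, we make their leading monomials distinct without decreasing any valuation. Each of the $N$ monomials is then a leading monomial exactly once. With $B_k=0$, Step~3 gives
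\[
\sum_a\omega(Q_a(X))\le\sum_{l=0}^{k-1}B_l(\rho_{rl+1}+\dots+\rho_{rl+r})=\sum_{e=1}^k(B_{e-1}-B_e)(\rho_1+\dots+\rho_{re}).
\]
The differences $B_{e-1}-B_e$ are nonnegative by Lemma~\ref{lm:weights}. By~\eqref{eq:partial}, the last sum is at most $\chi\sum_ee(B_{e-1}-B_e)=B\chi$.
\end{proof}

For $P\in\F[x][y_0,\dots,y_{k-1}]$ and $f\in K$, we write $P(\widehat f\,)=P(f^{[0]},\dots,f^{[k-1]})$.

\begin{prop}\label{prop:ode}
Suppose that the characteristic is zero or greater than $\Delta_0=(r^2k^4)^{r^2k+1}$. Let $\bd$ be admissible and $i\ne i_0$. There is a nonzero $P_{\bd,i_0,i}\in\F[x][y_0,\dots,y_{k-1}]$, of degree at most $\Delta_0$ in the $y_l$, such that $P_{\bd,i_0,i}(\widehat f\,)=0$ whenever $f\in K$ and $\widehat f=G_{i,1}$ for some $G\in Z_{\bd,i_0}$.

For fixed $r$ and $k$, a nonzero polynomial with this vanishing property, of degree $O_{r,k}(1)$ in the $y_l$ and $O_{r,k}(L)$ in $x$, is computed in $L^{O_{r,k}(1)}$ operations.
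\end{prop}
\begin{proof}
Embed $Z=Z_{\bd,i_0}$ in the affine space of dimension $r^2k+1$, the last coordinate being $1/\det G(0)$. By Lemma~\ref{lm:weights}, it is defined by equations of degree at most $r^2k^4$. By the B\'ezout inequality~\cite{Hei83}, the degrees of its irreducible components add up to at most $\Delta_0$. Let $\pi$ be the projection to the $k$ coefficients $y_0,\dots,y_{k-1}$ of $G_{i,1}$.

Suppose that $\pi$ is dominant on a component $Z_1$, and let $\LL=\overline K(Z_1)$. Complete $y_0,\dots,y_{k-1}$ by other coordinates to a transcendence basis of $\LL$ over $\overline K$. The degree of $\LL$ over the field generated by this basis is the degree of a linear projection, so it is at most $\deg Z_1\le\Delta_0$. The extension is thus separable, and the derivations $\partial/\partial y_l$ extend to $\LL$. Lemma~\ref{lm:rigidity}, applied with $\KK=\overline K$ to the generic point of $Z_1$, contradicts Lemma~\ref{lm:lower}.

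So the closure of $\pi(Z)$ is a proper closed subset of degree at most $\Delta_0$. It lies in a hypersurface of degree at most $\Delta_0$~\cite{Hei83}. Expand an equation of this hypersurface in a $K$-basis of $\overline K$. Any nonzero component vanishes at the $K$-rational points of $\pi(Z)$, and we clear its denominators.

For the last claim, we have shown that the ideal generated over $K$ by the equations of $Z$ contains a nonzero element of $K[y_0,\dots,y_{k-1}]$. The number of variables, the number of equations and their degrees are bounded in terms of $r$ and $k$. By the degree bounds for elimination and ideal membership~\cite{Her26,Dub90}, such an element is found by solving a linear system of bounded size over $K$. Its coefficients have degree $O_{r,k}(L)$ in $x$, because $\cU$ has codimension at most $NkL$.
\end{proof}

\subsubsection{From the differential equations to the list}

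Let $\Delta\ge1$ bound the degrees in the $y_l$ of the polynomials $P_{\bd,i_0,i}$, and assume that the characteristic is zero or greater than $\Delta$. Fix positive integers $\kappa,u$ such that $\kappa u>2L$ and $(\kappa-1)!\ne0$ in $\F$. We first put the lifting of~\cite{Kop15} in symbolic form.

\begin{lemma}\label{lm:taylor}
Let $P\in\F[x][y_0,\dots,y_{k-1}]$ be nonzero, of degree at most $\Delta$ in the $y_l$. There are at most $\Delta$ vectors $\Phi\in\F[x,\theta_0,\dots,\theta_k]^\kappa$, of degree at most $2\kappa\Delta$ in $\bt$, with the following property. Let $f$ be a quotient of polynomials of degree at most $L$ with $P(\widehat f\,)=0$. For one of the vectors $\Phi$, and for all $\beta\in\overline\F$ with at most $\deg_xP+(k\Delta+1)L$ exceptions, $f$ is regular at $\beta$ and its first $\kappa$ Taylor coefficients there are $\Phi(\beta,\bt)$ for some $\bt\in\overline\F^{\,k+1}$.
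\end{lemma}
\begin{proof}
Starting from $P$, differentiate repeatedly with respect to the last variable $y_l$ that occurs. All the polynomials obtained are nonzero, and after at most $\Delta$ steps we reach $\F[x]$. So there are two consecutive terms $F$ and $H=\partial F/\partial y_e$ with $F(\widehat f\,)=0$ and $H(\widehat f\,)\ne0$, where $F$ involves only $x,y_0,\dots,y_e$.

For each pair of consecutive terms, define an $\F$-derivation $\mathsf D$ of $\F[x,y_0,\dots,y_e,w]$ by $\mathsf Dx=1$, $\mathsf Dy_l=(l+1)y_{l+1}$ for $l<e$, and
\[
\mathsf Dy_e=-w\Bigl(\frac{\partial F}{\partial x}+\sum_{l<e}(l+1)y_{l+1}\frac{\partial F}{\partial y_l}\Bigr),\qquad \mathsf Dw=-w^2\,\mathsf DH .
\]
It raises the degree in $(y_0,\dots,y_e,w)$ by at most $2\Delta$. Let $\Phi=(\mathsf D^ay_0/a!)_{0\le a<\kappa}$, with these variables renamed $\theta_l$.

For the pair attached to $f$, the substitution $y_l\mapsto f^{[l]}$, $w\mapsto1/H(\widehat f\,)$ carries $\mathsf D$ to $d/dx$, as we see by differentiating $F(\widehat f\,)=0$. It therefore carries $\Phi$ to $(f^{[a]})_{a<\kappa}$. We can evaluate at every $\beta$ that is a root neither of the denominator $g$ of $f$ nor of $g^{k\Delta}H(\widehat f\,)$. The latter is a nonzero polynomial of degree at most $\deg_xP+k\Delta L$.
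\end{proof}

We now build the families used in Algorithm~\ref{algo}. A \emph{type} consists of an admissible $\bd$, an index $i_0$, an integer $\delta_0\in[s_1,\delta_1]$ and, for each $i\ne i_0$, one of the vectors $\Phi_i$ attached to $P_{\bd,i_0,i}$. Let $\cE$ be the space of polynomial vectors of shifted degree at most $\delta_0$. Their entries have degree at most $L$, so $M=\dim\cE\le r(L+1)$.

Choose distinct points $\beta_1,\dots,\beta_u$ and an element $\zeta$ in $\overline\F$. For $i\ne i_0$ and $1\le c\le u$, take $k+1$ new variables $\bt_{i,c}$. Let $T_{i,c}$ be the polynomial of degree less than $\kappa$ in $x$ whose Taylor coefficients at $\beta_c$ are $\Phi_i(\beta_c,\bt_{i,c})$. The congruences
\[
w_i=T_{i,c}\,w_{i_0}\bmod(x-\beta_c)^\kappa\qquad(i\ne i_0,\ 1\le c\le u)
\]
form a linear system $A(\bt)\bw=0$ on $\cE$, with $R=(r-1)u\kappa$ rows. Let $C_\zeta=(\zeta^{ab})_{1\le a<M,\,0\le b<R}$, as in~\cite{GR08}. The \emph{family} $\bw(\bt)$ is the vector of signed maximal minors of the $(M-1)\times M$ matrix $C_\zeta A(\bt)$. It has degree at most $2M\kappa\Delta$ in at most $ru(k+1)$ variables.

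\begin{lemma}\label{lm:family}
Let $\bv$ be a primitive generator of a target. There are a type and a set of at most $\sum_{i\ne i_0}(\deg_xP_{\bd,i_0,i}+(k\Delta+1)L)$ points with the following property. If the $\beta_c$ avoid this set, then for all but at most $RM^2$ values of $\zeta$, some value $\bw(\bt^*)$ of the family is a nonzero scalar multiple of $\bv$.
\end{lemma}
\begin{proof}
Take $\bd$ and $i_0$ as in Lemma~\ref{lm:member}, and $\delta_0=\deg_{\bs}\bv$. By Proposition~\ref{prop:ode}, each $v_i/v_{i_0}$ solves $P_{\bd,i_0,i}$. Lemma~\ref{lm:taylor} provides the $\Phi_i$, the exceptional points, and a value $\bt^*$ for which $T_{i,c}$ is the truncated expansion of $v_i/v_{i_0}$ at $\beta_c$.

If $A(\bt^*)\bw=0$, then $w_iv_{i_0}-v_iw_{i_0}$ has degree at most $2L$ and at least $\kappa u>2L$ roots with multiplicity, so it is zero. As $\bv$ is primitive of shifted degree $\delta_0$, the kernel of $A(\bt^*)$ consists exactly of the scalar multiples of $\bv$. So $A(\bt^*)$ has rank $M-1$.

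Regard the elements of its column space as coefficient vectors of polynomials of degree less than $R$, and take a basis $f_1,\dots,f_{M-1}$ with distinct degrees. By the rearrangement inequality, the expansion of $\det(f_b(\zeta^a))_{a,b}$ has a unique term of highest degree in $\zeta$. Outside its at most $RM^2$ roots, $C_\zeta A(\bt^*)$ has rank $M-1$, and $\bw(\bt^*)$ spans its kernel.
\end{proof}

For each non-root vertex $\cN$ at a point $\alpha_j$ and each $0\le c<L$, the condition $(x-\alpha_j)^c\bw\in\cN$ is given by at most $L$ linear forms on $\cE$. For $c\ge L$ it always holds. We call these at most $L^3$ forms the \emph{test forms}.

\begin{lemma}\label{lm:pattern}
Let $\bv$ be a primitive generator of a target, and $\delta_0=\deg_{\bs}\bv$. The test forms that vanish at $\bv$ have common kernel $\F\bv$.
\end{lemma}
\begin{proof}
Let $\cM=\bigcap_j\cN_j$ isolate the target, and write $\bb_1=\Lambda\bv$ with $\Lambda\in\F[x]$. A polynomial prime to $x-\alpha_j$ acts invertibly on $\F[x]^r/\cN_j$. So $\Lambda\bw\in\cN_j$ if and only if $(x-\alpha_j)^c\bw\in\cN_j$, where $c=\val_{\alpha_j}\Lambda$. This holds for $\bv$, hence for every $\bw$ in the common kernel. Then $\Lambda\bw$ lies in $\cM$ and has shifted degree at most $\delta_1<\delta_2$. It is thus a scalar multiple of $\bb_1$.
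\end{proof}

A \emph{zero pattern} of a sequence of polynomials is the set of those that vanish at a given point over $\overline\F$. By~\cite{RBG01}, $a$ polynomials of degree at most $d$ in $b$ variables have at most $\binom{ad+b}{b}\le(ad+1)^b$ zero patterns. The test forms evaluated on one family thus have at most
\begin{equation}\label{eq:patterns}
(2L^3M\kappa\Delta+1)^{ru(k+1)}
\end{equation}
zero patterns. By Lemmas~\ref{lm:family} and~\ref{lm:pattern}, each target is recovered from a zero pattern of one family. It remains to reduce subspaces to lines.

\begin{lemma}\label{lm:wedge}
Let $1\le p<r$ and $c=\binom{r-1}{p-1}$. The $p$-th exterior powers of the vertices of a system of size at most $L$ form a system of rank $\binom rp$ and size at most $cL$, for the shift $s_I=\sum_{i\in I}s_i$. If $V$ has dimension $p$ and is $\gamma$-isolated with agreement $\tau$, then the line $\bigwedge^pV$ is $\gamma$-isolated with agreement $c\tau$.
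\end{lemma}
\begin{proof}
Taking the $p$-th exterior power of a matrix raises its determinant to the power $c$, which gives the size. Localizing at each prime of $\F[x]$ shows that $\bigwedge^p\bigcap_j\cN_j=\bigcap_j\bigwedge^p\cN_j$. The exterior products $\bb_I$ of a reduced basis of $\cM$ are a basis of $\bigwedge^p\cM$, of shifted degrees at most $\delta_I=\sum_{i\in I}\delta_i$. Since $\sum_I\delta_I=c\tau+\sum_Is_I$, this basis is reduced and its degrees are the $\delta_I$. The two smallest differ by $\delta_{p+1}-\delta_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We recover $V$ from a generator $\psi$ of $\bigwedge^pV$ as $\{\bw:\bw\wedge\psi=0\}$. So by Lemma~\ref{lm:wedge}, with $(L,\eps)$ replaced by $(cL,\eps/c)$, it suffices to treat lines. Take
\[
t=L,\quad\gamma=\eps L,\quad k=\lceil16^{1/\eps}\rceil,\quad\kappa=\lceil\eps L\rceil,\quad u=\lceil3/\eps\rceil .
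\]
Then $m$, $W$, $N$, $\Delta_0$ and the degree $\Delta$ given by the last claim of Proposition~\ref{prop:ode} are constants. If $\eps L\le\max(\Delta_0,\Delta)$, we try all the selections, whose number is bounded. Otherwise Constraint~\ref{cst:char} implies all the hypotheses made on the characteristic, and we run Algorithm~\ref{algo}.

There are polynomially many types. We let $\beta_1,\dots,\beta_u,\zeta$ range over a set of polynomial size, large enough for Lemma~\ref{lm:family}. If $\F$ is too small, this set is taken in an extension of bounded degree, found by exhaustive search. By Lemmas~\ref{lm:family} and~\ref{lm:pattern}, every target is output.

All polynomials involved have polynomial degree in a bounded number of variables, so the $\Phi_i$ and the minors $\bw(\bt)$ are computed in polynomial time. We list the zero patterns by adding one polynomial at a time and keeping the partial patterns that occur. Their number never exceeds~\eqref{eq:patterns}. With one more variable to invert the product of the polynomials that must not vanish, a pattern occurs if and only if a polynomial system in a bounded number of variables has a solution over $\overline\F$. By the effective Nullstellensatz~\cite{Kol88}, this is decided by a linear system of polynomial size.
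\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Since $c\le2^r$, the given $k$ satisfies~\eqref{eq:params} for each system of Lemma~\ref{lm:wedge}, with parameters $(cL,ct,\gamma)$. So it suffices to count targets. Take $\Delta=\Delta_0=k^{O_r(k)}$, $u=1$ and $\kappa=2L+1$. There are finitely many targets, so one pair $(\beta_1,\zeta)$ works in Lemma~\ref{lm:family} for all of them. There are at most $r(L+1)^{r+1}\Delta^{r-1}$ types. Multiplying by~\eqref{eq:patterns} gives $(L\Delta)^{O_r(k)}\le(Lk)^{O_r(k^2)}$.
\end{proof}

\section{Hermite--Pad\'e approximants and algebraic functions}\label{sec:HP}

We return to Problem~\ref{prob:HP} and to the system~\eqref{eq:path}, which has size $L$. The \emph{selection of} a vector $\bv$ is $\bigcap_j\cN_{j,\mu_j}$ with $\mu_j=\nu_{\alpha_j}(\ba_j\cdot\bv)$. It contains $\bv$ and has agreement $\agr(\bv)$.

For algebraic functions, node $j$ returns an expansion of some branch $y$ at $\alpha_j$. To allow poles, we write it as a pair $(f_j:g_j)$ of classes modulo $(x-\alpha_j)^{\lambda_j}$, not both vanishing at $\alpha_j$. A polynomial $P=\sum_{i=0}^{d_y}p_i(x)y^i$ has agreement
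\[
\agr(P)=\sum_j\nu_{\alpha_j}\Bigl(\sum_ip_if_j^{\,i}g_j^{\,d_y-i}\Bigr).
\]
This is Problem~\ref{prob:HP} with $r=d_y+1$ and $\ba_j=(f_j^{\,i}g_j^{\,d_y-i})_i$. A wrong pole order is treated like any other error.

\paragraph{Our results}
The first theorem makes no assumption of isolation.

\begin{theorem}\label{thm:HP}
Fix $r\ge2$ and $0<\eps\le1$. Under Constraint~\ref{cst:char}, given an instance of Problem~\ref{prob:HP}, one can compute deterministically in $L^{O_{r,\eps}(1)}$ operations:
\begin{enumerate}
\item a list of proper subspaces of $K^r$ whose union contains every candidate of agreement at least $d_1+\dots+d_r+\eps L$;
\item a candidate whose agreement is within $\eps L$ of the largest agreement of a candidate.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $d_y\ge1$ and $0<\eps\le1$. Under Constraint~\ref{cst:char}, one can compute deterministically in $L^{O_{d_y,\eps}(1)}$ operations a list containing, up to scalars, every irreducible $P\in\F[x,y]$ of degree $d_y$ in $y$ and at most $d_x$ in $x$ such that
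\[
\agr(P)\ge2d_xd_y+\eps L .
\]
\end{theorem}

\begin{remark}
Any selection of agreement less than $d_1+\dots+d_r$ contains a candidate, whatever the data. The first part of Theorem~\ref{thm:HP} is thus an analogue of the subspace theorem, with a number of subspaces polynomial in $L$ for all selections together. In the second part, exact maximization includes Reed--Solomon decoding, which is NP-hard over large prime fields~\cite{GGG18}.

In Theorem~\ref{thm:alg}, the term $2d_xd_y$ cannot be lowered. Over $\mathbb C$, two general curves of bidegree $(d_x,d_y)$ with $d_x\ge1$ meet in $2d_xd_y$ points with distinct abscissae, and infinitely many irreducible curves of their pencil pass through these points. The decoder does better on favourable instances. If the correct points are in general position on the curve, then $(d_y+1)(d_x+\lceil\eps L\rceil)$ of them already make $KP$ an $\eps L$-isolated line.
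\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:HP}]
Take $s_i=-d_i$, so that the candidates are the nonzero vectors of negative shifted degree. Put $\eps'=\eps/r^2$.

(1) Let $\bv$ be a candidate with $\agr(\bv)\ge\sum_id_i+\eps L$. By~\eqref{eq:sum}, the minimal degrees of its selection add up to at least $\eps L$, so $\delta_r\ge\eps L/r$. Let $p_0$ be the last index with $\delta_{p_0}<0$. Then $\bv$ lies in the span of $\bb_1,\dots,\bb_{p_0}$, and $\delta_{p+1}-\delta_p\ge\eps'L$ for some $p\ge p_0$. So $\bv$ lies in an $\eps'L$-isolated subspace, and Theorem~\ref{thm:main} applies.

(2) For a nonzero subspace $V$, a reduced basis identifies $V\cap\F[x]^r$ with $\F[x]^{\dim V}$, equipped with a shift $\bs^V$. If $\dim V\ge2$, the modules $\cN_{j,\mu}\cap V$ form a system of size at most $L$. We build a collection $\mathcal V$ of subspaces, starting from $K^r$. For each member of dimension at least $2$, we add the output of Theorem~\ref{thm:main} on this system, with parameter $\eps'$. The recursion has depth less than $r$, so its cost is polynomial.

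For $V\in\mathcal V$, let $c_j$ be the least value of $\nu_{\alpha_j}(\ba_j\cdot\bw)$ over $\bw\in V\cap\F[x]^r$, and put $e_V=-1-\sum_is_i^V$. Then $\cN_{j,\mu}\cap V$ has codimension $\max(\mu-c_j,0)$ in $V\cap\F[x]^r$. Choose any integers $\mu'_j\in[c_j,\lambda_j]$ with
\[
\sum_j\mu'_j=\min\Bigl(L,\ \sum_jc_j+\max(e_V,0)\Bigr),
\]
and let $\bv_V$ be the first vector of a reduced basis of $V\cap\bigcap_j\cN_{j,\mu'_j}$. Among the $\bv_V$ that are candidates, we return one of largest agreement.

Let $\cM$ be the selection of an optimal candidate $\bv$. Take $V\in\mathcal V$ of least dimension such that $\cM\cap V$ contains a candidate. Consecutive minimal degrees of $\cM\cap V$ differ by less than $\eps'L$. Otherwise a smaller member of $\mathcal V$ would contain its first basis vector, which is a candidate. The first minimal degree is at most $-1$, so their sum is at most $\eps L-1$. By~\eqref{eq:sum},
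\[
\agr(\bv)\le\sum_jc_j+e_V+\eps L .
\]
Since also $\agr(\bv)\le L$, we have $\agr(\bv_V)\ge\sum_j\mu'_j\ge\agr(\bv)-\eps L$. It remains to see that $\bv_V$ is a candidate. If $e_V\ge0$, the minimal degrees of its module add up to at most $-1$. If $e_V<0$, its module is all of $V\cap\F[x]^r$, which contains a candidate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Use the zero shift, and let $\cM=\bigcap_j\cN_{j,\mu_j}$ be the selection of $P$. Let $P'\in\cM\setminus KP$ have degree $d'$ in $x$. Regard $P$ and $P'$ as binary forms of degree $d_y$ in variables $(f,g)$. As $P$ is irreducible of degree $d_y$ over $K$, their resultant $\mathrm{Res}\in\F[x]$ is nonzero. Its degree is at most $d_y(d_x+d')$.

Both $f^{2d_y-1}\mathrm{Res}$ and $g^{2d_y-1}\mathrm{Res}$ lie in the ideal of the two forms. One of $f_j,g_j$ is a unit, so $(x-\alpha_j)^{\mu_j}$ divides $\mathrm{Res}$ for every $j$. Hence $\agr(P)\le d_y(d_x+d')$, that is, $d'\ge d_x+\eps L/d_y$. The line $KP$ is therefore $(\eps/d_y)L$-isolated. We return primitive generators of the lines given by Theorem~\ref{thm:main}.
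\end{proof}

\paragraph{Linear systems}
Consider a system $AX=C$ over $\F[x]$, with $A$ nonsingular of size $\ell$ and with $\ell'$ right-hand sides. Node $j$ returns an $\ell\times(\ell+\ell')$ matrix $H_j$ modulo $(x-\alpha_j)^{\lambda_j}$. We call it \emph{correct to order} $\mu_j\le\lambda_j$ if it has the same kernel as $(A\mid-C)$ modulo $(x-\alpha_j)^{\mu_j}$. An honest node may return $(I\mid-X)$ when $A(\alpha_j)$ is invertible, and any row-equivalent form of the system otherwise.

\begin{coro}\label{cor:linsys}
Fix $\ell,\ell'\ge1$ and $0<\eps\le1$, and assume Constraint~\ref{cst:char}. Suppose that $A,C$ have degree at most $d$, and that $X=FG^{-1}$ with polynomial matrices $F,G$ of degree at most $d'$. If the $H_j$ are correct to orders with $\sum_j\mu_j\ge d+d'+\eps L$, then a list containing $X$ is computed from the $H_j$ alone in $L^{O_{\ell,\ell',\eps}(1)}$ operations.
\end{coro}
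\begin{proof}
The kernels of the $H_j$ modulo the powers of $x-\alpha_j$ form a system of size at most $\ell L$. The selection $(\mu_j)$ contains the columns of $\binom FG$, which span $V=\ker(A\mid-C)$. If $\bv$ lies in this selection but not in $V$, then $(A\mid-C)\bv$ is a nonzero multiple of $\prod_j(x-\alpha_j)^{\mu_j}$. So $\deg\bv\ge d'+\eps L$. Apply Theorem~\ref{thm:main} with parameters $(\ell L,\eps/\ell)$, and read $X$ off $V$.
\end{proof}

\section{The case of prescribed zeros and poles}\label{sec:units}

In this section only the possible positions of the zeros and poles are known, and the decoder has to find their multiplicities. This uses trees that are not paths. Let $\F$ be algebraically closed of characteristic zero, and let $S\subset\mathbb P^1(\F)$ have $n\ge2$ points. An \emph{$S$-unit} is an element of $K^*$ whose zeros and poles lie in $S$. A solution of
\begin{equation}\label{eq:unit}
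u_1+\dots+u_\ell=0
\end{equation}
in $S$-units is \emph{non-degenerate} if every proper subfamily of $(u_i)$ is linearly independent over $\F$. We count solutions up to a common factor.

\begin{theorem}\label{thm:units}
For every $\ell\ge3$ there are $c,C>0$, depending only on $\ell$, such that in characteristic zero Equation~\eqref{eq:unit} has at most $\exp(Cn^{1-c})$ non-degenerate solutions in $S$-units of $\F(x)$.
\end{theorem}

After a change of variable, we may assume that $\infty\notin S$. Products and quotients of vectors are coordinatewise. The \emph{height} $h(\bu)$ is the degree of a primitive vector proportional to $\bu$. The height $h(V)$ of a subspace is that of its Pl\"ucker vector. It equals the sum of the minimal degrees of $V\cap\F[x]^\ell$ for the zero shift~\cite{For75}. By the theorem of Brownawell--Masser and Voloch~\cite{BM86,Vol85}, non-degenerate solutions satisfy $h(\bu)\le\binom{\ell-1}2(n-2)\le\ell^2n$.

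Fix a subspace $V$ of the hyperplane~\eqref{eq:unit}, of dimension $r\ge2$, which contains a non-degenerate solution. Among these solutions choose $\bu^0$ that minimizes $h(\bu^{-1}V)$, and put $V^0=(\bu^0)^{-1}V$. To a non-degenerate solution $\bu\in V$ we attach a primitive vector $\bw\in V^0$ proportional to $\bu/\bu^0$. Its entries have all their roots in $S$, and they have the same degree $d$ because $\infty\notin S$. We have $d\le h(\bu)+(\ell-1)h(\bu^0)\le\ell^3n$. The roots of the $w_i$, with their multiplicities, determine the solution, since the $\F$-linear relation between the $u_i$ is unique up to a scalar.

\begin{lemma}\label{lm:unitgap}
If $d>0$, two consecutive minimal degrees of
\[
\cM_{\bw}=\{\bv\in V^0\cap\F[x]^\ell:\ w_i\text{ divides }v_i\text{ for all }i\}
\]
differ by at least $d/(2\ell^3)$. The vector $\bw$ has the least degree among the nonzero vectors of $\cM_{\bw}$.
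\end{lemma}
\begin{proof}
Put $\tau=h(\bu^{-1}V)$. The space $V$ is not the direct sum of its intersections with two complementary proper coordinate subspaces, for then a proper subsum of the $u_i$ would vanish. In other words, the matroid of the coordinate forms on $V$ is connected. So any two indices $i\ne j$ lie in a common circuit. Extending this circuit minus $j$ to a basis, we obtain two bases $I\ni i$ and $I'=I\setminus\{i\}\cup\{j\}$.

Let $\pi_I,\pi_{I'}\ne0$ be the corresponding Pl\"ucker coordinates of $V$. The function $\pi_Iu_j/(\pi_{I'}u_i)$ is a quotient of two Pl\"ucker coordinates of $\bu^{-1}V$, so it has degree at most $\tau$ as a map to $\mathbb P^1$. The same bound holds with $\bu^0$, by minimality. Dividing, we see that $w_j/w_i$ has degree at most $2\tau$. As $w_1$ is the least common denominator of the $w_j/w_1$, we get $d\le2\ell\tau$.

Now $\cM_{\bw}$ is the image of $\bu^{-1}V\cap\F[x]^\ell$ under multiplication by $\bw$, which adds $d$ to all degrees. The latter module contains $(1,\dots,1)$. So its minimal degrees start at $0$ and add up to $\tau$, and two consecutive ones differ by at least $\tau/r^2\ge d/(2\ell^3)$.
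\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:units}]
Implied constants depend only on $\ell$. Let $c_0=1/(2^{\ell+3}\ell^4(\ell+1))$ and $d_0=n^{1-c_0}$. We show that the non-degenerate solutions in $V$ are covered by $\exp(O(d_0\log n))$ proper subspaces of $V$. Starting from the hyperplane and repeating this at most $\ell$ times, we reach lines, each of which accounts for at most one solution. The theorem follows with $c=c_0/2$.

There are at most $(n+1)^{\ell d_0}$ solutions with $d\le d_0$, and we cover each by its own line. Fix one of the at most $\ell^3n$ values $d>d_0$, and put $\lambda=d/d_0=O(n^{c_0})$. Call a point of $S$ \emph{heavy} if its multiplicity in $w_1\cdots w_\ell$ exceeds $\lambda$. There are at most $\ell d_0$ heavy points. We fix them, together with their multiplicities in each $w_i$. This can be done in at most $(1+n(d+1)^\ell)^{\ell d_0}=\exp(O(d_0\log n))$ ways.

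Identify $V^0\cap\F[x]^\ell$ with a shifted $\F[x]^r$ by a reduced basis. For $\alpha\in S$ and $\boldsymbol\mu\in\Z_{\ge0}^\ell$, let $\cN_{\alpha,\boldsymbol\mu}$ be the submodule where $(x-\alpha)^{\mu_i}$ divides $v_i$ for all $i$. At a heavy point, the tree is a single edge, leading to the module of the fixed multiplicities. At any other point, its vertices are all the $\cN_{\alpha,\boldsymbol\mu}$ with $\sum_i\mu_i\le\lambda$, the parent being obtained by lowering the first nonzero entry of $\boldsymbol\mu$ by one. This system has size at most $L=\ell d+\lceil n(\lambda+1)^\ell\rceil$. Every $\cM_{\bw}$ with the fixed data is one of its selections, of agreement at most $t=\ell d$.

By Lemma~\ref{lm:unitgap}, $\bw$ lies in a subspace that is $\gamma$-isolated by $\cM_{\bw}$, with $\gamma=d/(2\ell^3)$. Here $t/\gamma=2\ell^4$ and $L/t=O(n^{c_0(\ell+1)})$. So Theorem~\ref{thm:count} applies with $k=O(n^{1/4})$, and there are at most $\exp(O(n^{1/2}\log n))$ such subspaces. Multiplying them by $\bu^0$ gives proper subspaces of $V$ that cover the solutions with the fixed data. Since $n^{1/2}\le d_0$, the total number is as claimed.
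\end{proof}

\end{document}
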